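# Extremal $\{-1,1\}$-Polytopes: Coarser Scales and Fewer Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random $\{-1,1\}$-polytopes are known to have extremal entropy, Gelfand numbers and combinatorial dimension at every scale. We show that volume alone forces this kind of behavior. Suppose that the symmetric convex hull of $N\ge n$ points of $[-1,1]^n$ attains the known upper bound on $\mathrm{vol}^{1/n}$ up to a constant factor. Then the points can be ordered so that, for every $M$, the hull of the first $M$ is extremal for all three parameters, at all indices up to a fixed proportion of $\min\{n,M\}$. One extremal entropy or Gelfand number of index $m$ gives the same conclusion with $m$ in place of $n$. Our main tool also shows that, for $n<M\le N$, every $n$-dimensional polytope with $N$ vertices has $M$ vertices whose hull carries at least the fraction $(c\log(eM/n)/\log(eN/n))^{n/2}$ of its volume. For $N\le 2^n$ this is sharp up to the value of $c$.

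## 1. Introduction

This article is about polytopes which are as large as their number of vertices allows. For a finite list $T$ of points of $\mathbb R^n$, with repetitions allowed, put
$$K_T=\mathrm{absconv}(T),\qquad T^\circ=\{x:\ |\langle x,t\rangle|\le 1\text{ for all }t\in T\}.$$
Thus $T^\circ$ is the polar of $K_T$. When $T\subset\{-1,1\}^n$, the set $K_T$ is called a $\{-1,1\}$-polytope. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $\mathcal N(A,A')$ for the least number of translates of $A'$ that cover $A$.

Mendelson, Pajor and Rudelson [18] proved that, for $2n\le N\le 2^n$, the polytope spanned by $N$ random sign vectors has, up to constants, the largest possible entropy, Gelfand numbers and combinatorial dimension at every scale. Its volume is extremal as well [14], [16]. In [18] the volume accounts for the entropy at the finest scales only, and the other scales require further use of independence. A random polytope also contains extremal polytopes with fewer vertices, since its first $M$ generators are again random.

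We ask whether randomness is needed for any of this. Can a polytope have extremal volume and be small at some coarse scale? Can it be extremal while none of its subpolytopes with far fewer vertices is? Both answers turn out to be negative.

**Definition 1.1.** The entropy numbers and the Gelfand numbers of a compact convex symmetric set $K\subset\mathbb R^n$ are
$$e_k(K)=\inf\{\varepsilon:\ \mathcal N(K,\varepsilon B)\le 2^{k-1}\},\qquad c_k(K)=\inf_{\mathrm{codim}\,E<k}\ \max_{x\in K\cap E}\|x\|.$$

**Definition 1.2.** For $F\subset\mathbb R^n$, the combinatorial dimension $\mathrm{VC}(F,\varepsilon)$ is the largest size of a set $\sigma\subset\{1,\dots,n\}$ with the following property. For some $h\in\mathbb R^\sigma$ and every $\xi\in\{-1,1\}^\sigma$, there is $f\in F$ with $\xi_i(f_i-h_i)\ge\varepsilon$ for all $i\in\sigma$.

For a convex symmetric $F$ this property says that the projection of $F$ onto $\mathbb R^\sigma$ contains $[-\varepsilon,\varepsilon]^\sigma$.

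For $0<k\le N$ set
$$\ell(N,k)=\log\frac{eN}{k},\qquad \varphi(N,k)=\sqrt{\frac{\ell(N,k)}{k}},\qquad \psi(N,k)=\min\{1,\varphi(N,k)\}.$$
The function $\varphi$ decreases in $k$. Since $\theta(1+\log(1/\theta))\le\min\{1,2\sqrt\theta\}$ on $(0,1]$, we also have
$$j\varphi(N,j)\le \min\{1,\sqrt2\,(j/k)^{1/4}\}\;k\varphi(N,k)\qquad(0<j\le k\le N).\tag{1}$$
The word "extremal" refers to the following bounds. The first is due to Carl and Pajor [9], and the second was found independently in [3], [9] and [15].

**Theorem 1.3.** *There is an absolute constant $C_0$ such that, if $T\subset\sqrt nB$ has at most $N$ elements, then*
$$\max\{e_k(K_T),c_k(K_T)\}\le C_0\sqrt n\,\psi(N,k)\quad(1\le k\le N),\qquad \mathrm{vol}(K_T)^{1/n}\le C_0\,\varphi(N,n)\quad(N\ge n).$$

If $T\subset[-1,1]^n$, the volume bound for coordinate projections shows that $\mathrm{VC}(K_T,\varepsilon)\ge k$ is possible only for $\varepsilon\le C\psi(N,k)$.

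Our first result, Theorem 2.1, is a relative form of the volume bound. Any $N$ points that span $\mathbb R^n$ can be ordered so that, for all $n\le M\le N$, the first $M$ of them retain the fraction $c\sqrt{\ell(M,n)/\ell(N,n)}$ of $\mathrm{vol}(K_T)^{1/n}$. This is optimal whenever $N\le2^n$, and there is a version for non-symmetric polytopes.

The two ends of this estimate are classical. For $M=n$ it follows from Theorem 1.3 and the Dvoretzky–Rogers lemma. If $N$ is ignored, Macbeath's theorem [17] that ellipsoids are the hardest bodies to approximate gives the fraction $c\sqrt{\ell(M,n)/n}$ for $M\le 2^n$. For $N=n^{100}$ and $M=n^2$ the better of these two loses a factor of order $\sqrt{\log n}$, while Theorem 2.1 loses a constant. Other selection results that we know of concern containment [4], Helly-type theorems with $M$ proportional to $n$ [7], [13], or the removal of vertices when $N$ is at least exponential in $n$ [23, Section 6].

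Our second result, Theorem 3.1, answers the questions above. Let $T\subset[-1,1]^n$, and suppose that $e_m(K_T)$ or $c_m(K_T)$ is at least $\delta\sqrt n\,\varphi(N,m)$ for a single $m\le N$, or that $m=n\le N$ and the volume bound is attained up to the factor $\delta$. Then $T$ has an ordering whose initial segment of length $M$ is extremal for all three parameters, at every index $k\le\kappa\min\{m,M\}$. The proportion $\kappa$ and the loss in the estimates depend only on $\delta$, and do so polynomially.

When $N=n$, statements of this type go back to Elton's theorem [12] and to restricted invertibility [6]; see [21, Appendix A] for a recent application to Gelfand numbers. Those methods extract linearly independent vertices, and so they do not detect the factor $\sqrt{\log(N/n)}$.

Section 2 contains an inequality for intersections of slabs, and the selection theorems for volume and for Gaussian measure that follow from it. In Section 3 we use Gaussian measure to pass between scales and between the three parameters.

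The letters $c,C$ stand for positive absolute constants that may differ at each occurrence. We denote the standard Gaussian measure by $\gamma$ and a vector with law $\gamma$ by $g$, and we put $w(A)=\mathbb E\sup_{x\in A}\langle g,x\rangle$. Anderson's inequality states that $\gamma(x+A)\le\gamma(A)$ when $A$ is convex and symmetric. Other standard facts can be found in [2].

## 2. Volumetric Bounds for Subpolytopes

Once a list $T$ has been ordered, $T_M$ denotes its first $M$ elements.

**Theorem 2.1.** *Any list $T$ of $N$ points spanning $\mathbb R^n$ can be ordered so that, for every $n\le M\le N$,*
$$\left(\frac{\mathrm{vol}(T_M^\circ)}{\mathrm{vol}(T^\circ)}\right)^{1/n}\le C\sqrt{\frac{\ell(N,n)}{\ell(M,n)}}\qquad\text{and}\qquad\left(\frac{\mathrm{vol}(K_{T_M})}{\mathrm{vol}(K_T)}\right)^{1/n}\ge c\sqrt{\frac{\ell(M,n)}{\ell(N,n)}}.$$

**Corollary 2.2.** *The vertices of any $n$-dimensional polytope $P\subset\mathbb R^n$ can be enumerated as $v_1,\dots,v_N$ so that, for every $n<M\le N$,*
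$$\mathrm{vol}\big(\mathrm{conv}(v_1,\dots,v_M)\big)\ge\left(c\,\frac{\log(eM/n)}{\log(eN/n)}\right)^{n/2}\mathrm{vol}(P).$$

We choose the slabs that define $T^\circ$ greedily. The next lemma says that when no slab cuts much from the current body, that body is already comparable to a dilate of $T^\circ$. Its proof combines the entropy power inequality with a rounding argument of the kind used in discrepancy theory [26].

**Lemma 2.3.** *Let $\mu$ be either Lebesgue measure or $\gamma$, and let $Q\subset\mathbb R^n$ be a closed convex symmetric set with $0<\mu(Q)<\infty$. Let $T$ have at most $N$ elements, let $d\ge1$, and suppose that*
$$\mu\{x\in Q:\ |\langle x,t\rangle|>1\}\le e^{-d}\mu(Q)\qquad\text{for every }t\in T.$$
*Then, for every integer $j\ge1$,*
$$\mu\big(20\sqrt j\;T^\circ\big)\ge\exp(-Ne^{-dj})\,\mu(Q).$$

*Proof.* We may assume that $0\notin T$. Let $X,X_1,\dots,X_j$ be independent, each distributed according to the normalized restriction of $\mu$ to $Q$. Put $Z=(X_1+\dots+X_j)/\sqrt j$.

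Fix $t\in T$. The variable $Y=\langle X,t\rangle$ is symmetric and log-concave, so $G(u)=\Pr(|Y|>u)$ is log-concave on $[0,\infty)$, with $G(0)=1$. Hence $G(u)\le G(1)^u\le e^{-du}$ for $u\ge1$, and
$$\mathbb Ee^{d|Y|/2}=1+\int_0^\infty\frac d2e^{du/2}G(u)\,du\le e^{d/2}+e^{-d/2}\le e^d.$$
Define $J_t(z)=\lfloor\langle z,t\rangle/(20\sqrt j)+1/2\rfloor$ and $\beta=e^{-dj}\le 1/e$. If $|J_t(Z)|\ge r$ for an integer $r\ge1$, then $\sum_i|\langle X_i,t\rangle|\ge10rj$. By Markov's inequality,
$$\Pr(|J_t(Z)|\ge r)\le e^{dj-5rdj}\le\beta^{4r}.$$
To bound the Shannon entropy $\mathsf H$ of $J_t(Z)$, use $p\log(1/p)\le1-p$ for the value $0$ and $p\log(1/p)\le\sqrt p$ for all other values. This gives
$$\mathsf H(J_t(Z))\le\beta^4+2\sum_{r\ge1}\beta^{2r}\le\beta.$$
By subadditivity, the map $J=(J_t)_{t\in T}$ satisfies $\mathsf H(J(Z))\le N\beta$.

For a random vector $W$ with density $f$ relative to $\mu$, let $h_\mu(W)=-\mathbb E\log f(W)$. In the Lebesgue case this is the differential entropy $h(W)$. In the Gaussian case it equals $h(W)-\frac12\mathbb E\|W\|^2-\frac n2\log2\pi$. It is finite for $X$ and $Z$, which have bounded Lebesgue densities and finite second moments. The Shannon–Stam entropy power inequality (see [11]) gives $h(Z)\ge h(X)$. Moreover $\mathbb E\|Z\|^2=\mathbb E\|X\|^2$, because $X$ is centered. In both cases, therefore,
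$$h_\mu(Z)\ge h_\mu(X)=\log\mu(Q).$$

Now let $\Omega_a=\{z:J(z)=a\}$ and $p_a=\Pr(Z\in\Omega_a)$. Each $\Omega_a$ lies in a translate of $20\sqrt j\,T^\circ$. Thus $\mu(\Omega_a)\le\mu(20\sqrt j\,T^\circ)$, by translation invariance or by Anderson's inequality. Jensen's inequality on each cell with $p_a>0$ yields
$$h_\mu(Z)\le\sum_ap_a\log\frac{\mu(\Omega_a)}{p_a}\le\log\mu\big(20\sqrt j\,T^\circ\big)+N\beta.$$
Comparing the last two displays proves the lemma. □

Suppose that $T\subset B$ and $1\le k\le N$. Apply the lemma to $T/2$ with $\mu=\gamma$, $Q=\mathbb R^n$, $d=1$ and $j=\lfloor\ell(N,k)\rfloor$. The result is
$$\gamma\big(40\sqrt{\ell(N,k)}\;T^\circ\big)\ge e^{-k},\tag{2}$$
an estimate usually derived from Šidák's inequality, as in [15].

*Proof of Theorem 2.1.* The statement is invariant under invertible linear maps, so we may assume that $B$ is the ellipsoid of minimal volume containing $K_T$. The contact points belong to $\pm T$. By the Dvoretzky–Rogers lemma there are $t_1,\dots,t_n\in T$ with
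$$|\det(t_1,\dots,t_n)|\ge\sqrt{n!/n^n}\ge e^{-n/2}.$$
For $n\le i<N$, choose $t_{i+1}$ among the remaining points so as to minimize $\mathrm{vol}(T_{i+1}^\circ)$. Put
$$L=\ell(N,n),\qquad V_i=\left(\frac{\mathrm{vol}(T_i^\circ)}{\mathrm{vol}(T^\circ)}\right)^{1/n},\qquad p_i=1-\frac{\mathrm{vol}(T_{i+1}^\circ)}{\mathrm{vol}(T_i^\circ)}.$$
The sequence $V_i$ is non-increasing. We have $\mathrm{vol}(T_n^\circ)^{1/n}\le2\sqrt e$. Also $\mathrm{vol}\ge\gamma$, so (2) with $k=n$ gives $\mathrm{vol}(T^\circ)^{1/n}\ge1/(40e\sqrt L)$. Hence $V_n\le C_1\sqrt L$ for an absolute constant $C_1$.

Fix $M$ and put $D=\ell(M,n)$. We must show that $V_M\le C\sqrt{L/D}$. This is clear if $D$ is at most an absolute constant $D_0\ge2$. So assume that $D>D_0$ and $V_M\ge\sqrt{L/D}$. Then
$$\sum_{i=n}^{M-1}p_i\le n\log\frac{V_n}{V_M}\le n\log(C_1\sqrt D).$$
The sum has $n(e^{D-1}-1)$ terms. If $D_0$ is large enough, it follows that $p_i\le e^{-D/2}$ for some $n\le i<M$.

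By the choice of $t_{i+1}$, no slab of $T$ removes more than the fraction $p_i$ of $T_i^\circ$. We can therefore apply Lemma 2.3 to $Q=T_i^\circ$, with $d=D/2$ and $j=\lceil2L/D\rceil\le3L/D$. Since $Ne^{-dj}\le Ne^{-L}\le n$, we obtain
$$V_M\le V_i\le20e\sqrt j\le20e\sqrt{3L/D}.$$

This proves the first inequality. The second follows from it because $c/n\le(\mathrm{vol}(K)\,\mathrm{vol}(K^\circ))^{1/n}\le C/n$ for every symmetric convex body $K$, by the Bourgain–Milman [5] and Santaló inequalities. □

*Proof of Corollary 2.2.* Translate $P$ so that one vertex, $v_1$, is the origin. Order the list $T$ of the other vertices by Theorem 2.1. Rogers and Shephard [24] proved that $\mathrm{vol}(\mathrm{conv}(A\cup-A))\le2^n\mathrm{vol}(A)$ for every convex body $A$ containing $0$. Hence
$$\mathrm{vol}\big(\mathrm{conv}(v_1,\dots,v_M)\big)\ge2^{-n}\mathrm{vol}(K_{T_{M-1}}).$$
It remains to note that $K_T\supset P$ and $\ell(M-1,n)\ge\ell(M,n)/2$. □

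Both results are sharp, up to the constants, for every admissible $M$ when $N\le2^n$. For $N<4n$ there is nothing to prove. Otherwise, by [18, (1)], some list $T$ of $N$ sign vectors satisfies $\mathrm{vol}(K_T)^{1/n}\ge c\varphi(N,n)$. On the other hand, Theorem 1.3 gives $\mathrm{vol}(K_S)^{1/n}\le C_0\varphi(M,n)$ for every list $S$ of $M$ sign vectors. For the corollary, take such a list of $\lfloor N/2\rfloor$ points together with their negatives, and add vertices of the cube until there are $N$ distinct points.

We also need a Gaussian counterpart of Theorem 2.1. It concerns exponentially small probabilities; sparsification of the typical values of a Gaussian supremum is studied in [10].

**Lemma 2.4.** *Let $k,M,N$ be positive integers with $3k\le M\le N$. Let $T$ have at most $N$ elements, and suppose that $\gamma(rT^\circ)\le e^{-2k}$ for some $r>0$. Then some $S\subset T$ with at most $M$ elements satisfies*
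$$\gamma\left(cr\sqrt{\frac{\ell(M,k)}{\ell(N,k)}}\;S^\circ\right)\le e^{-k}.$$

*Proof.* Put $d=\log(M/k)\ge1$ and $j=\lceil\ell(N,k)/d\rceil\le3\ell(N,k)/\ell(M,k)$, and let $\rho=r/(20\sqrt j)$. It suffices to find $S$ with $\gamma(\rho S^\circ)\le e^{-k}$.

Start with $S$ empty. Whenever a slab $\{|\langle x,t\rangle|\le\rho\}$ with $t\in T$ removes more than the fraction $e^{-d}=k/M$ of the Gaussian measure of $\rho S^\circ$, add $t$ to $S$. If this can be done $M$ times, stop; then $\gamma(\rho S^\circ)\le(1-k/M)^M\le e^{-k}$. If the process ends earlier, Lemma 2.3 applies to $Q=\rho S^\circ$ and $T/\rho$, and gives
$$e^{-2k}\ge\gamma(rT^\circ)\ge\exp(-Ne^{-dj})\,\gamma(\rho S^\circ)\ge e^{-k}\gamma(\rho S^\circ).\qquad\square$$

## 3. Lower Bounds for Extremal Polytopes

**Theorem 3.1.** *Let $0<\delta\le1$ and $\kappa=c\delta^{28}$, where $c$ is a suitable absolute constant. Let $T$ be a list of $N$ points of $\sqrt nB$, and let $1\le m\le N$ be an integer. Assume that at least one of the following conditions holds:*

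*(a) $m=n$ and $\mathrm{vol}(K_T)^{1/n}\ge\delta\,\varphi(N,n)$;*

*(b) $e_m(K_T)\ge\delta\sqrt n\,\varphi(N,m)$;*

*(c) $c_m(K_T)\ge\delta\sqrt n\,\varphi(N,m)$.*

*Then $T$ can be ordered so that, for all integers $M\le N$ and $1\le k\le\kappa\min\{m,M\}$,*
$$\min\{e_k(K_{T_M}),\,c_k(K_{T_M})\}\ge\kappa\sqrt n\,\psi(M,k).\tag{3}$$
*If $T\subset[-1,1]^n$, the same ordering also satisfies, in the same range,*
$$\mathrm{VC}\big(K_{T_M},\,\kappa\,\psi(M,k)\big)\ge k.\tag{4}$$

We have not tried to optimize the exponent $28$. The combinatorial dimension also passes from one scale to the coarser ones.

**Corollary 3.2.** *Let $T$ be a list of $N$ points of $[-1,1]^n$, and suppose that $\mathrm{VC}(K_T,\delta\varphi(N,m))\ge m$ for some $0<\delta\le 1$ and some integer $1\le m\le N$. Then $T$ can be ordered so that (4) holds for all $M\le N$ and $1\le k\le\kappa\min\{m,M\}$.*

*Proof.* The projection of $T$ onto a suitable set of $m$ coordinates satisfies (a) in $\mathbb R^m$. Apply Theorem 3.1 to this projection. □

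For the proof of Theorem 3.1 we collect four known inequalities. They are due, in order, to Carl [8], to Pajor and Tomczak-Jaegermann [20], to Artstein, Milman and Szarek [1], and to Rudelson and Vershynin [25, (2.10)]. Write $\|x\|_{L_p}=(n^{-1}\sum_i|x_i|^p)^{1/p}$.

**Theorem 3.3.** *Let $A\subset\mathbb R^n$ be compact, convex and symmetric, let $k\ge1$ be an integer and let $\varepsilon>0$.*

*(i) $\max_{j\le k}je_j(A)\le C\max_{j\le k}jc_j(A)$.*

*(ii) $\sqrt k\,c_k(A)\le Cw(A)$.*

*(iii) $\mathcal N(B,C\varepsilon A^\circ)\le\mathcal N(A,\varepsilon B)^C$.*

*(iv) If $0<t<1/2$ and $F$ is a subset of the unit ball of $L_4$ which is $t$-separated in $L_2$, then $\log|F|\le C\,\mathrm{VC}(F,ct)\log(1/t)$.*

When $A$ has empty interior, (i)–(iii) are obtained by working in its linear span.

We shall go from entropy to Gelfand numbers, from Gelfand numbers to Gaussian measure, and, after discarding vertices by Lemma 2.4, back to entropy. The first step uses Carl's inequality in the same way as [18, Theorem 3.10].

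**Lemma 3.4.** *Let $T\subset B$ have at most $N$ elements, and suppose that $e_k(K_T)\ge\eta\varphi(N,k)$ for some $\eta>0$ and $k\le N$. Then there is an integer $j$ with $c\eta^4k\le j\le k$ and $c_j(K_T)\ge c\eta\varphi(N,j)$.*

*Proof.* By Theorem 3.3(i), some $j\le k$ satisfies $jc_j(K_T)\ge c\eta k\varphi(N,k)$. By (1), the right-hand side is at least $c\eta j\varphi(N,j)$. By Theorem 1.3 and (1), the left-hand side is at most $C(j/k)^{1/4}k\varphi(N,k)$. Hence $j\ge c\eta^4k$. □

The change of scale takes place in the next lemma.

**Lemma 3.5.** *Let $T\subset B$ have at most $N$ elements, and suppose that $c_m(K_T)\ge\eta\varphi(N,m)$ for some $\eta>0$ and $m\le N$. Then, for all $1\le k\le cm$,*
$$\gamma\big(c\eta\sqrt{\ell(N,k)}\;T^\circ\big)\le e^{-2k}.$$

*Proof.* Since $\ell(N,k)=\ell(N,m)+\log(m/k)$, it suffices to prove the estimate with each of the two summands in place of $\ell(N,k)$.

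For the first summand, put $\varepsilon=\eta\varphi(N,m)$ and $A=K_T\cap\varepsilon B$. Then $c_m(A)=\varepsilon$, so Theorem 3.3(ii) gives
$$w(A)\ge c\varepsilon\sqrt m=c\eta\sqrt{\ell(N,m)}.$$
The support function of $A$ is $\varepsilon$-Lipschitz, and is at most $w(A)/2$ on $\frac12w(A)T^\circ$. By Gaussian concentration,
$$\gamma\big(\tfrac12w(A)\,T^\circ\big)\le\exp\big(-w(A)^2/(8\varepsilon^2)\big)\le e^{-cm}.$$
This is at most $e^{-2k}$ when $k/m$ is small enough.

For the second summand, we may assume that $m\ge2$. Put $p=\lfloor m/2\rfloor\ge m/3$. Let $E$ be any subspace with $\dim E<p$, let $P$ be the orthogonal projection onto $E^\perp$, and let $R=\max_{t\in T}\|Pt\|$. Since $K_T\cap E^\perp\subset PK_T$, Theorem 1.3 and (1) give
$$\eta\varphi(N,m)\le c_m(K_T)\le c_p(PK_T)\le C_0R\,\varphi(N,p)\le3C_0R\,\varphi(N,m).$$
Thus $R\ge\alpha$, where $\alpha=\eta/(3C_0)$. We can therefore choose $t_1,\dots,t_p\in T$, each at distance at least $\alpha$ from the span of its predecessors.

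Conditionally on $\langle g,t_1\rangle,\dots,\langle g,t_{i-1}\rangle$, the variable $\langle g,t_i\rangle$ is Gaussian with variance at least $\alpha^2$. For $u\ge0$ it lies in $[-\alpha u,\alpha u]$ with conditional probability at most $\Pr(|g_1|\le u)\le1-ce^{-u^2}$. Taking $u^2=\frac12\log(m/k)$, we find that
$$\gamma(\alpha u\,T^\circ)\le\exp(-cpe^{-u^2})\le\exp(-c\sqrt{mk}).$$
This too is at most $e^{-2k}$ when $k/m$ is small enough. □

The remaining two lemmas use Maurey's empirical method [22]. Let $S$ have at most $M$ elements, and let $A_s$ be the set of averages of $s$ elements of $\pm S$, with repetitions allowed. Let $q\le M$, $D=\ell(M,q)$ and $0<\theta\le1$. Then
$$\log|A_s|\le3\sqrt\theta\,q\qquad\text{whenever }1\le s\le\theta q/D.\tag{5}$$
Indeed, $|A_s|\le\binom{2M+s-1}{s}\le(3eM/s)^s$, and the last expression increases with $s$ in this range. Therefore
$$\log|A_s|\le\frac{\theta q}{D}\Big(D+\log(3D)+\log\frac1\theta\Big)\le\theta q\Big(3+\log\frac1\theta\Big)\le3\sqrt\theta\,q.$$

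To return from Gaussian measure to entropy, we need an upper bound on $w(K_S\cap\varepsilon B)$. Milman and Szarek [19] proved a general bound in terms of the entropy and the number of vertices, with a loss that is polylogarithmic in $1/\varepsilon$. Near the extremal case a short direct argument avoids that loss.

**Lemma 3.6.** *There is an absolute constant $a_0\in(0,1)$ with the following property. Let $S\subset B$ have at most $M$ elements, let $0<\eta\le1$ and put $\tau=a_0\eta$. Let $q\le M$ be an integer with $\tau^2q\ge1$ and $\ell(M,q)\le q$. If $\gamma(\eta\sqrt{\ell(M,q)}\,S^\circ)\le e^{-q}$, then*
$$\log\mathcal N\big(K_S,\tau\varphi(M,q)B\big)>\tau^2q.$$

*Proof.* Write $D=\ell(M,q)$, $\varphi=\varphi(M,q)$ and $\varepsilon=\tau\varphi$. Suppose, to the contrary, that $K_S\subset Y+\varepsilon B$ with $\log|Y|\le\tau^2q$. Let $s=\lfloor q/D\rfloor\ge q/(2D)$, so that $\log|A_s|\le3q$ by (5). For every $a\in A_s$ choose $y(a)\in Y$ with $\|a-y(a)\|\le\varepsilon$.

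Any $x\in K_S\cap\varepsilon B$ is the mean of a random element of $\pm S$. If $a$ is the average of $s$ independent copies of this element, then
$$\mathbb Ea=x,\qquad\mathbb E\|y(a)\|\le2\varepsilon+s^{-1/2}\le4\varphi.$$
Writing $x=\mathbb Ey(a)+\mathbb E(a-y(a))$, we see that, for every $z\in\mathbb R^n$,
$$\langle z,x\rangle\le4\varphi\max_{y\in Y\setminus\{0\}}\frac{|\langle z,y\rangle|}{\|y\|}+\max_{a\in A_s}|\langle z,a-y(a)\rangle|,$$
where an empty maximum is zero. The right-hand side does not depend on $x$. The usual bound for the maximum of finitely many Gaussian variables now gives
$$w(K_S\cap\varepsilon B)\le C\varphi\,\tau\sqrt q+C\varepsilon\sqrt q\le C\tau\sqrt D.$$

We have $(K_S\cap\varepsilon B)^\circ\subset S^\circ+\varepsilon^{-1}B$ and $\tau\sqrt D=\varepsilon\sqrt q$. By Markov's inequality,
$$\gamma\big(C\tau\sqrt D\,S^\circ+C\sqrt q\,B\big)\ge\tfrac12.$$
By Theorem 3.3(iii), the ball in this sum is covered by at most $e^{C\tau^2q}$ translates of $C\tau\sqrt D\,S^\circ$. Anderson's inequality then yields
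$$\gamma\big(C_2\tau\sqrt D\,S^\circ\big)\ge\tfrac12e^{-C_2\tau^2q},$$
where $C_2$ is an absolute constant that does not depend on $a_0$. Choose $a_0$ so that $C_2a_0\le1$ and $C_2a_0^2\le1/4$. The hypothesis then gives $e^{-q}\ge\frac12e^{-q/4}$, which is false for $q\ge1$. □

**Lemma 3.7.** *Let $S\subset[-1,1]^n$ have at most $M$ elements, let $1\le q\le M$ and let $0<\tau\le1$. If $\log\mathcal N(K_S,\tau\sqrt n\,\varphi(M,q)B)\ge\tau^2q$, then*
$$\mathrm{VC}\big(K_S,c\tau\varphi(M,q)\big)\ge c\tau^3q.$$

*Proof.* Define $D$ and $\varphi$ as above, and put $\theta=\tau^4/36$, $s=\lfloor\theta q/D\rfloor$ and $R=26\varphi/\tau^2$. We first cover $K_S$ by at most $e^{\tau^2q/2}$ balls of $L_4$ of radius $R$.

If $s=0$, then $R\ge1$ and one ball suffices. Otherwise $s\ge\theta q/(2D)$. For $x\in K_S$, take a random average $a\in A_s$ with mean $x$, as in the previous proof. Each coordinate of $a-x$ is an average of $s$ independent centered variables bounded by $2$, so $\mathbb E\|a-x\|_{L_4}^4\le48/s^2$. Hence $x$ is within $L_4$-distance $3/\sqrt s\le R$ of $A_s$. By (5), $\log|A_s|\le\tau^2q/2$, as required.

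By hypothesis, $K_S$ contains at least $e^{\tau^2q}$ points that are $\tau\varphi$-separated in $L_2$. At least $e^{\tau^2q/2}$ of them lie in a single ball of the covering. Translate this ball to the origin, divide by $R$, and apply Theorem 3.3(iv) with $t=\tau^3/26$. Since the combinatorial dimension is translation invariant,
$$\tau^2q/2\le C\,\mathrm{VC}(K_S,c\tau\varphi)\log(26/\tau^3)\le C\tau^{-1}\,\mathrm{VC}(K_S,c\tau\varphi).\qquad\square$$

*Proof of Theorem 3.1.* Comparison of volumes gives $e_n(K_T)\ge c\sqrt n\,\mathrm{vol}(K_T)^{1/n}$. So (a) implies (b), with $c\delta$ in place of $\delta$. Put $U=T/\sqrt n\subset B$. In view of Lemma 3.4, in all three cases there is an integer $m'$ with $c\delta^4m\le m'\le m$ and $c_{m'}(K_U)\ge c\delta\varphi(N,m')$. By Lemma 3.5,
$$\gamma\big(c\delta\sqrt{\ell(N,q)}\;U^\circ\big)\le e^{-2q}\qquad(1\le q\le c\delta^4m).\tag{6}$$

We first treat one scale and one cardinality at a time. Let $\lambda=c\delta^{14}$, with $c$ sufficiently small.

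*Claim.* For all positive integers $q\le\lambda m$ and $3q\le H\le N$, there is $S=S(H,q)\subset T$ with at most $H$ elements such that, for every integer $1\le k\le\lambda q$,
$$\min\{e_k(K_S),c_k(K_S)\}\ge\lambda\sqrt n\,\psi(H,q).$$
If $T\subset[-1,1]^n$, then also $\mathrm{VC}(K_S,\lambda\psi(H,q))\ge k$ for these $k$.

We may assume that $q\ge1/\lambda\ge3$, since otherwise the claim is void. We may also assume that $\ell(H,q)\le q$. Indeed, if this fails, replace $H$ by $H'=\lfloor qe^{q-1}\rfloor$. Then $3q\le H'\le H$ and $q/2\le\ell(H',q)\le q$, so $\psi$ changes by at most a factor of $2$.

By (6) and Lemma 2.4, some $S\subset T$ with at most $H$ elements satisfies
$$\gamma\big(c\delta\sqrt{\ell(H,q)}\;(S/\sqrt n)^\circ\big)\le e^{-q}.$$
Lemma 3.6 applies with $\tau=c\delta$, because $\tau^2q\ge\tau^2/\lambda\ge1$. It gives
$$\log\mathcal N\big(K_S,\tau\sqrt n\,\varphi(H,q)B\big)>\tau^2q.$$
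Let $i=\lfloor\tau^2q\rfloor\ge\tau^2q/2$. Using (1), we obtain
$$e_i(K_S)\ge\tau\sqrt n\,\varphi(H,q)\ge\tfrac12\tau^3\sqrt n\,\varphi(H,i).$$
By Lemma 3.4, there is $j$ with $c\tau^{14}q\le j\le i$ and $c_j(K_S)\ge c\tau^3\sqrt n\,\varphi(H,q)$. If $T$ lies in the cube, Lemma 3.7 gives $\mathrm{VC}(K_S,c\tau\varphi(H,q))\ge c\tau^3q$. The claim follows by monotonicity.

It remains to merge these sets into one ordering. For integers $a,b$ with $0\le b\le a-2$, $4^b\le\lambda m$ and $4^a\le N$, let $S_{a,b}=S(2^{a+b},4^b)$. Let $W_a$ be the union of all the sets $S_{a',b}$ with $a'\le a$. The sets $W_a$ increase, and
$$|W_a|\le\sum_{a'=2}^{a}\ \sum_{b=0}^{a'-2}2^{a'+b}\le4^a.$$
Order $T$ so that every $W_a$ is an initial segment, and put $\kappa=\lambda^2/256$.

Let $M\le N$ and $1\le k\le\kappa\min\{m,M\}$. Choose $a$ and $q=4^b$ so that
$$4^a\le M<4^{a+1},\qquad k/\lambda\le q<4k/\lambda.$$
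Then $q\le\lambda\min\{m,M\}/64$. Hence $S_{a,b}$ is defined, and $S_{a,b}\subset W_a\subset T_M$. For $H=2^{a+b}$ we have $\ell(H,q)=1+(a-b)\log2$, and so
$$\ell(M,k)\le1+2(a-b)\log2+\log(16/\lambda)\le\frac5\lambda\,\ell(H,q).$$
Together with $q<4k/\lambda$, this gives $\psi(H,q)\ge\lambda\psi(M,k)/5$. All three parameters increase under inclusion, and $k\le\lambda q$. Thus (3) and (4) follow from the claim. □

We end with three remarks.

First, extremality does not pass to much finer scales. Take a $\{-1,1\}$-polytope in $\mathbb R^m$ that satisfies (a), let $n$ be a multiple of $m$, and repeat each coordinate $n/m$ times. The resulting polytope satisfies (b) with $c\delta$ in place of $\delta$, but its Gelfand numbers vanish for $k>m$.

Second, for $2n\le N\le2^n$ a random $\{-1,1\}$-polytope satisfies (a), with an absolute $\delta$, with probability at least $1-\exp(-c\sqrt{nN})$ [18, (1)]. For indices $k\le cn$, the lower bounds of [18] on all three parameters are therefore consequences of this single event.

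Third, condition (a) can be easy to verify directly. Let $n=qd$, let $h_1,\dots,h_q$ be the rows of any Hadamard matrix of order $q$, and let $T$ consist of the $N=q2^d$ sign vectors $h_i\otimes\xi$ with $\xi\in\{-1,1\}^d$. Then $K_T/\sqrt q$ is an orthogonal image of the $\ell_1$-sum of $q$ copies of $[-1,1]^d$. Consequently
$$\mathrm{vol}(K_T)^{1/n}=\sqrt q\left(\frac{(2^dd!)^q}{n!}\right)^{1/n}\ge\frac2e\sqrt{\frac dn}\ge\frac12\,\varphi(N,n),$$
and Theorem 3.1 applies to these explicit $\{-1,1\}$-polytopes with $\delta=1/2$.
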